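# Coordinate descent and clustering on the line: Hard c-Means stops in polynomial time

Claude

*Autonomous unpublished manuscript*

Hard c-Means (Lloyd's k-means method) is a grouped form of coordinate descent that can take exponentially many iterations in the plane. It is shown that on the real line it stops within $cn(n+1)+1$ iterations, for any $n$ observations and any $c$ distinct initial centers, provided equal observations are kept together and empty clusters are not re-seeded. The bound does not depend on the spread of the data. It also holds for c-medians, and for Sclove's algorithm in a one-parameter exponential family whose interval of means contains the data. Examples on the line, with $c$ proportional to $n$, are given on which Hard c-Means takes of the order of $n^2$ iterations.

KEY WORDS: Clustering, Hard c-Means, k-means, Coordinate descent, Finite termination, Sign changes.

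## 1. Introduction

This paper has two purposes. One is to prove that Hard c-Means and several related algorithms stop after polynomially many iterations when the data are real numbers. The other is to show that the number of iterations can nevertheless be quadratic in the sample size. We first recall the setting.

Grouped coordinate descent (GCD) attempts to minimize a function $F(Y,Z)$ of two vector variables by the iteration

$$Y^{r+1}\in\underset{Y}{\operatorname{argmin}}\,F(Y,Z^r),\qquad Z^{r+1}\in\underset{Z}{\operatorname{argmin}}\,F(Y^{r+1},Z). \tag{1.1}$$

Bezdek, Hathaway, Howard and Wilson (1986) treat Hard c-Means and the segmentation algorithm of Sclove (1983) as cases of (1.1). They observe that these two algorithms terminate, because only finitely many iterates are possible. They also stress that a clustering criterion is to be judged partly by whether its solutions can be computed. This leads one to ask how long termination takes.

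For Hard c-Means with $n$ points in $R^s$, counting the possible partitions gives the bound $n^{O(cs)}$, Inaba, Katoh and Imai (1994). Superpolynomial examples were found by Arthur and Vassilvitskii (2006), and Vattani (2011) obtained $2^{\Omega(n)}$ iterations already for $s=2$. After a random perturbation of the data the expected number of iterations is polynomial, Arthur, Manthey and Röglin (2011).

The worst case for $s=1$ has, to our knowledge, remained open. This is the case of scalar quantization, for which Lloyd (1982) devised the method, and of gray-level segmentation. Dasgupta (2003) raised the problem and gave a linear bound for $c<5$. Har-Peled and Sadri (2005) gave examples with $\Omega(n)$ iterations and proved the upper bound $O(n\Delta^2)$. Here $\Delta$ is the ratio of the largest to the smallest distance between data points, so that it is not bounded by any function of $n$. One dimension is not by itself a guarantee of speed: the related Hartigan–Wong method can take exponentially many steps on the line, Manthey and van Rhijn (2024).

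Our main result, Theorem 3.4, settles the question. Suppose the data take $q\leqslant n$ distinct real values, the $c$ initial centers are distinct, equal observations are kept together, and empty clusters are not re-seeded. Then the centers make at most

$$c\,q(q+1)$$

moves in the entire run. Theorem 3.6 gives examples with $c$ proportional to $n$ and $\Omega(n^2)$ iterations.

The upper bound is proved by counting sign changes. This device goes back to Sturm, and was developed by Matano (1982) for parabolic equations and by Smillie (1984) for tridiagonal differential equations. Zelenyak (1968) built descent functions for parabolic equations out of their stationary solutions. For Lloyd's iteration with a continuous positive density on a bounded interval, Wu (1992) proved convergence by a finite state argument. We compare the iterates with a combinatorial substitute for a stationary solution. It is grown outward from one prescribed cluster, much as in the shooting method of Lloyd (1982) and Max (1960). The comparison shows that any one cluster can cause a center to move at most $2c$ times.

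Section 2 puts the algorithms into a common form. The termination results are proved in Section 3, and Section 4 discusses their limits.

## 2. Examples of GCD on the line

We begin with the common form. A *monotone rule* is a set $\mathcal R$ of triples $(a,y,b)$, with $-\infty\leqslant a<y<b\leqslant\infty$, such that any two triples $(a,y,b)$ and $(a',y',b')$ in $\mathcal R$ satisfy

$$a\leqslant a',\quad b\leqslant b',\quad (a,b)\neq(a',b')\quad\Longrightarrow\quad y\leqslant y'. \tag{2.1}$$

A rule may offer several values of $y$ for a given pair $(a,b)$, or none.

Fix two monotone rules $\mathcal R_0$ and $\mathcal R_1$, and write $\mathcal R_j=\mathcal R_{j\bmod 2}$ for every integer $j$. A *chain* is a sequence

$$y_0<y_1<\dots<y_K \tag{2.2}$$

in $[-\infty,\infty]$. Two operations on chains are allowed.

- An *update* at $j$, where $0<j<K$, replaces $y_j$ by any $y$ such that $(y_{j-1},y,y_{j+1})\in\mathcal R_j$.
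- A *deletion* removes two consecutive entries $y_j,y_{j+1}$, where $0<j<K-1$, and renumbers the rest. The remaining indices keep their parities.

A *run* is a sequence of these operations, in any order.

Now let $X=\{x_1<\dots<x_q\}$ be the set of distinct data values, with positive weights $w_1,\dots,w_q$. For an ordinary sample the weights are multiplicities and sum to $n$. Let $d(x,v)$ be a loss, where $v$ ranges over a real interval containing $X$. Consider

$$F(U,v)=\sum_{k=1}^{q}\sum_{i=1}^{c}u_{ik}\,w_k\,d(x_k,v_i),\qquad u_{ik}\in\{0,1\},\quad\sum_{i=1}^c u_{ik}=1. \tag{2.3}$$

A *block* is a set $X[g,h]=\{x_g,\dots,x_h\}$ with $g\leqslant h$. For each block $I$, fix a minimizer $m(I)$ of $\sum_{x_k\in I}w_k\,d(x_k,\cdot)$. We use two conditions.

**(C1)** For $v<v'$ there is a threshold $\tau(v,v')\in(v,v')$, strictly increasing in each argument, such that $d(x,v)-d(x,v')$ has the sign of $x-\tau(v,v')$ for every $x\in X$.

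**(C2)** The value $m(X[g,h])$ lies in $[x_g,x_h]$ and is nondecreasing in $g$ and in $h$.

Start from centers $v_1<\dots<v_c$. One GCD iteration for (2.3) consists of the steps

$$\text{assign each }x_k\text{ to a center }v_i\text{ that minimizes }d(x_k,v_i), \tag{2.4a}$$

$$\text{replace the center of each nonempty cluster }I\text{ by }m(I). \tag{2.4b}$$

We check below that the clusters are blocks. Ties in (2.4a) may be broken arbitrarily, and differently at different times. The center of an empty cluster may be left in place or discarded. A *move* is a change in the value of one center in (2.4b). The algorithm stops after the first iteration without a move. At that point each of $U$ and $v$ minimizes $F$ with the other held fixed.

Hard c-Means is the case $d(x,v)=(x-v)^2$. Here $\tau$ is the midpoint and $m$ is the weighted mean. Adding a new largest value to a block raises its mean, and so does removing its smallest value. Thus (C1) and (C2) hold. They hold in the same way for c-medians, where $d(x,v)=|x-v|$ and $m$ is the least weighted median.

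Sclove's algorithm is the case $d(x,v)=-\log p(x;v)$. Suppose all components belong to one regular exponential family

$$p(x;v)=p_0(x)\exp(\eta x-\psi(\eta)),\qquad v=\psi'(\eta),\qquad \psi''>0, \tag{2.5}$$

and that the data lie in the open interval of means, with $p_0(x_k)>0$. Then $m$ is again the weighted mean, and

$$\tau(v,v')=\frac{\psi(\eta')-\psi(\eta)}{\eta'-\eta}.$$

This is the slope of a chord of a strictly convex function, so (C1) holds. The examples include normal components with a common variance and gamma components with a common known shape.

We next verify that, under (C1) and (C2), **every execution of (2.4) is a run with $K=2c$.** For increasing centers, the thresholds $\tau_i=\tau(v_i,v_{i+1})$ are increasing. Put $\tau_0=-\infty$ and $\tau_c=\infty$. By (C1), a value in $(\tau_{i-1},\tau_i)$ must be assigned to $v_i$, and a value equal to $\tau_i$ must be assigned to $v_i$ or $v_{i+1}$. Hence the nonempty clusters are blocks.

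Let $V$ be the finite set consisting of the initial centers and all the $m(I)$. Choose $\varepsilon>0$ less than half the least distance between distinct members of

$$X\cup V\cup\{\tau(v,v'):v,v'\in V,\ v<v'\}.$$

Define

$$\mathcal R_0=\{(v,\ \tau(v,v')\pm\varepsilon,\ v'):\ v,v'\in V,\ v<v'\}, \tag{2.6a}$$

$$\mathcal R_1=\{(a,\ m(X\cap(a,b)),\ b):\ a,b\in[-\infty,\infty]\setminus X,\ X\cap(a,b)\neq\emptyset\}. \tag{2.6b}$$

The first rule is monotone by the strictness in (C1) and the choice of $\varepsilon$. The second is monotone by (C2).

Put $y_0=-\infty$, $y_{2c}=\infty$ and $y_{2i-1}=v_i$. Initially let $y_{2i}$ be any point of $(v_i,v_{i+1})$. Step (2.4a) updates the interior even entries, and the sign in (2.6a) records how a tie is broken. Step (2.4b) updates the odd entries whose clusters are nonempty. A center that is to be discarded is then deleted together with an adjacent interior even entry. This proves the assertion, and shows also that the centers remain strictly increasing.

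Our last example is not a clustering problem. Let

$$F(z_1,\dots,z_N)=\sum_{j=1}^{N-1}f_j(z_j,z_{j+1}),\qquad z_j\in\{1,\dots,q\}, \tag{2.7}$$

where each $f_j$ satisfies the Monge inequality

$$f_j(a,b)+f_j(a',b')\leqslant f_j(a,b')+f_j(a',b)\qquad\text{for }a<a',\ b<b'. \tag{2.8}$$

Arbitrary functions of a single variable can be absorbed into the $f_j$. A coordinate step replaces one $z_j$ by the least minimizer of $F$ in that variable. Taking the odd and the even variables in turn gives (1.1).

The least minimizer is a nondecreasing function of the neighbors, Topkis (1978). Indeed, let $z$ be the least minimizer and let $z'<z$. The cost of $z'$ strictly exceeds that of $z$, and by (2.8) raising the neighbors cannot reduce the excess.

Set $y_j=jq+z_j$, $y_0=-\infty$ and $y_{N+1}=\infty$. Let $\mathcal R_e$ consist of the triples produced by coordinate steps at positions $j\equiv e\pmod 2$. Different positions occupy disjoint, increasing ranges, so both rules are monotone. Every sequence of coordinate steps is therefore a run with $K=N+1$.

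## 3. Termination results for GCD

Throughout, $\mathcal R_0$ and $\mathcal R_1$ are monotone rules, and congruences are modulo 2. The objective function is of little help in counting iterations, since its decrements can be arbitrarily small. We replace it by a family of descent functions with small integer values.

A set $H\subset[-\infty,\infty]$ is an *upper set* if $t\in H$ and $t'\geqslant t$ imply $t'\in H$. The empty set and the whole line are allowed. A *ruler* is a sequence of upper sets $H_l$, indexed by all integers $l$, such that $H_{l+1}\subset H_l$ and every $(a,y,b)\in\mathcal R_l$ satisfies

$$a\in H_{l-1},\quad b\in H_{l+1}\quad\Longrightarrow\quad y\in H_l, \tag{3.1a}$$

$$a\notin H_{l-1},\quad b\notin H_{l+1}\quad\Longrightarrow\quad y\notin H_l. \tag{3.1b}$$

A *crossing* of the chain (2.2) with the ruler is a pair $(j,l)$ such that

$$0\leqslant j<K,\qquad l\equiv j,\qquad y_j\in H_l,\qquad y_{j+1}\notin H_{l+1}. \tag{3.2}$$

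Let $Q$ denote the number of crossings. The first lemma shows that $Q$ is a descent function, and the second shows that rulers are plentiful.

**LEMMA 3.1.** *For every ruler, $0\leqslant Q\leqslant\lceil K/2\rceil$, and no update or deletion increases $Q$. An update at $j$ strictly decreases $Q$ if, for some $l\equiv j$, the chain before the update satisfies*

$$y_{j-1}\in H_{l-1},\qquad y_j\notin H_l,\qquad y_{j+1}\in H_{l+1}. \tag{3.3}$$

Proof. The sets $C_l=H_l\setminus H_{l+1}$ are pairwise disjoint intervals, possibly empty. Since $y_j<y_{j+1}$, the last two conditions in (3.2) say exactly that both $y_j$ and $y_{j+1}$ lie in $C_l$. Thus each $j$ occurs in at most one crossing. The indices $j$ and $j+1$ cannot both occur, for then $y_{j+1}$ would lie in two sets $C_l$ with indices of opposite parity. Hence $Q\leqslant\lceil K/2\rceil$.

An update at $j$ can affect only the pairs $(j-1,l-1)$ and $(j,l)$ with $l\equiv j$. Fix such an $l$. Record by three signs, $+$ for true and $-$ for false, the statements

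$$y_{j-1}\in H_{l-1},\qquad y_j\in H_l,\qquad y_{j+1}\in H_{l+1}.$$

The number of crossings among the two pairs is the number of times a $+$ is immediately followed by a $-$. The update can change only the middle sign.

- If the outer signs are $+$ and $-$, in that order, the number is 1 whatever the middle sign is.
- If the outer signs are $-$ and $+$, the number is 0 whatever the middle sign is.
- If the outer signs agree, then by (3.1) all three signs agree after the update, and the number is then 0.

So the number does not increase for any $l$. Under (3.3) it falls from 1 to 0.

Finally, deleting $y_j$ and $y_{j+1}$ creates just one new adjacent pair, $y_{j-1}$ and $y_{j+2}$. Suppose it gives a crossing $(j-1,l)$. Then both entries lie in the interval $C_l$, and so does $y_j$. The destroyed pair $y_{j-1},y_j$ therefore gave a crossing too. The surviving pairs keep their parities, so their contribution to $Q$ is unchanged. ∎

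**LEMMA 3.2.** *Let $e\in\{0,1\}$ and $-\infty\leqslant\alpha\leqslant v\leqslant\beta\leqslant\infty$. Suppose that*

$$(a,y,b)\in\mathcal R_e,\quad a\geqslant\alpha,\quad b\geqslant\beta\quad\Longrightarrow\quad y\geqslant v. \tag{3.4}$$

*Then there is a ruler with $H_{e-1}=[\alpha,\infty]$, $H_e=[v,\infty]$ and $H_{e+1}\supset[\beta,\infty]$.*

Proof. Define $H_{e-1}$ and $H_e$ as stated, so that $H_e\subset H_{e-1}$. We extend the sequence first to the right and then to the left.

Let $l\geqslant e$, and suppose $H_{l-1}$ and $H_l$ are defined. Put

$$G_{l+1}=\{t:\ t\geqslant b'\text{ for some }(a',y',b')\in\mathcal R_l\text{ with }a'\notin H_{l-1},\ y'\in H_l\}.$$

Set $H_{e+1}=G_{e+1}\cup[\beta,\infty]$, and $H_{l+1}=G_{l+1}$ for $l>e$. These are upper sets. We have $H_{l+1}\subset H_l$ because $b'>y'$ and $\beta\geqslant v$.

Take $(a,y,b)\in\mathcal R_l$. If $a\notin H_{l-1}$ and $y\in H_l$, then $b\in G_{l+1}$ by definition. This gives (3.1b).

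For (3.1a), let $a\in H_{l-1}$ and $b\in H_{l+1}$. If $b\in G_{l+1}$, take a triple $(a',y',b')$ that witnesses this. Then $b'\leqslant b$, and $a'<a$ since $H_{l-1}$ is an upper set. By (2.1), $y\geqslant y'$, so $y\in H_l$. If $b\notin G_{l+1}$, then $l=e$, $a\geqslant\alpha$ and $b\geqslant\beta$, and (3.4) gives $y\in H_e$.

Now let $l<e$, and suppose $H_l$ and $H_{l+1}$ are defined. Let $H_{l-1}$ be the complement of

$$\{t:\ t\leqslant a'\text{ for some }(a',y',b')\in\mathcal R_l\text{ with }y'\notin H_l,\ b'\in H_{l+1}\}.$$

Then $H_{l-1}$ is an upper set, and it contains $H_l$ because $a'<y'$.

Take $(a,y,b)\in\mathcal R_l$. If $y\notin H_l$ and $b\in H_{l+1}$, then $a\notin H_{l-1}$ by definition. This gives (3.1a).

For (3.1b), let $a\notin H_{l-1}$ and $b\notin H_{l+1}$. A triple $(a',y',b')$ witnessing $a\notin H_{l-1}$ has $a\leqslant a'$ and $b<b'$. By (2.1), $y\leqslant y'$, so $y\notin H_l$. ∎

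Together the lemmas limit how often the same local situation can recur.

**THEOREM 3.3.** *Consider any run that starts from a chain (2.2). Let $e\in\{0,1\}$ and $\alpha\leqslant v\leqslant\beta$.*

(1) *If (3.4) holds, then at most $\lceil K/2\rceil$ updates, counted over all positions $j\equiv e$ together, are made when*

$$y_{j-1}\geqslant\alpha,\qquad y_j<v,\qquad y_{j+1}\geqslant\beta.$$

(2) *If every $(a,y,b)\in\mathcal R_e$ with $a\leqslant\alpha$ and $b\leqslant\beta$ has $y\leqslant v$, then at most $\lceil K/2\rceil$ updates at positions $j\equiv e$ are made when*

$$y_{j-1}\leqslant\alpha,\qquad y_j>v,\qquad y_{j+1}\leqslant\beta.$$

Proof. For (1), take the ruler of Lemma 3.2 and keep it fixed throughout the run. Each update in question satisfies (3.3) with $l=e$, and so lowers $Q$. By Lemma 3.1, $Q$ is a nonnegative integer that starts at no more than $\lceil K/2\rceil$ and never increases.

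For (2), reflect the line. Replace $y_j$ by $-y_{K-j}$, each triple $(a,y,b)$ by $(-b,-y,-a)$, and $(\alpha,v,\beta)$ by $(-\beta,-v,-\alpha)$. If $K$ is odd, exchange the labels of the two rules. The reflected rules are monotone, and deletions preserve the parity of $K$. The reflected sequence is therefore a run, and (1) applies. ∎

The main result follows by applying this theorem once to each block.

**THEOREM 3.4.** *Let the data consist of $q$ distinct real values with positive weights, and let (C1) and (C2) hold. Run (2.4) from any $c$ distinct centers, with arbitrary tie-breaking, and with the centers of empty clusters left in place or discarded. Then each block is the cluster of a moving center at most $2c$ times. Consequently there are at most $cq(q+1)$ moves, and the algorithm stops within*

$$c\,q(q+1)+1$$

*iterations. In particular this holds for Hard c-Means, for c-medians, and for Sclove's algorithm in a family (2.5) whose open interval of means contains the data.*

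Proof. By Section 2, the execution is a run for the rules (2.6), with $K=2c$. Put $x_0=-\infty$ and $x_{q+1}=\infty$. Fix a block $I=X[g,h]$ and let $v=m(I)$.

Take $e=1$, $\alpha=x_{g-1}$ and $\beta=x_h$. Then $\alpha\leqslant v\leqslant\beta$ by (C2). If $(a,y,b)\in\mathcal R_1$ has $a\geqslant\alpha$ and $b\geqslant\beta$, then $X\cap(a,b)=X[g',h']$ with $g'\geqslant g$ and $h'\geqslant h$. Hence $y\geqslant v$ by (C2), which is (3.4).

Whenever a center $y_j$ has cluster $I$ and moves to the right, the chain before the move satisfies $y_{j-1}\geqslant\alpha$, $y_j<v$ and $y_{j+1}\geqslant\beta$. By Theorem 3.3(1), this happens at most $c$ times, counted over all centers together.

In the same way, Theorem 3.3(2) with $\alpha=x_g$ and $\beta=x_{h+1}$ allows at most $c$ moves to the left with cluster $I$. There are $q(q+1)/2$ blocks, and every iteration but the last contains a move. ∎

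The weights do not enter this bound. For an image with a fixed number of gray levels, it is independent of the number of pixels.

Since Theorem 3.3 places no restriction on the order of the updates, it applies to ungrouped coordinate descent as well.

**THEOREM 3.5.** *Let $F$ be given by (2.7) and satisfy (2.8). In any sequence of coordinate steps that use the least minimizer, at most $N(N+2)q^2$ steps change a variable.*

Proof. The two rules constructed for (2.7) contain at most $Nq^2$ triples in all, and the outer entries of a triple determine its middle entry. By (2.1), each triple $(\alpha,v,\beta)\in\mathcal R_e$ therefore satisfies the hypotheses of both parts of Theorem 3.3. It can be used to change a variable at most $2\lceil(N+1)/2\rceil\leqslant N+2$ times. ∎

We turn to the lower bound. In the following example a disturbance travels back and forth along the line, and it goes a little farther on each trip.

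**THEOREM 3.6.** *For every even $c\geqslant4$ and every $n\geqslant66000\,c$, there are $n$ distinct real observations of unit weight, and $c$ distinct initial centers, for which Hard c-Means takes at least $c(c-2)/2$ iterations. No ties or empty clusters occur.*

Proof. Write $c=2r+2$. We first allow repeated observations. The distinct values are

$$S_{r+1}<\dots<S_1<A_0<B_0<A_1<B_1<\dots<B_{2r-1}<A_{2r},$$

defined as follows.

| Value | Position | Multiplicity |
|---|---|---|
| $S_i$ | $100^{-i}$ | 100 |
| $A_k$, $k$ even | $2\cdot100^k$ | 5 |
| $B_k$, $k$ even | $3\cdot100^k$ | 130000 |
| $A_k$, $k$ odd | $100^k$ | 1400 |
| $B_k$, $k$ odd | $4\cdot100^k$ | 300 |

This uses $131805\,r+105<66000\,c$ observations. Any remaining observations are placed at $S_{r+1}$.

Call the division between two adjacent clusters a *cut*. An iteration sends each cut to the gap containing the midpoint of the means on its two sides. We say that a cut *passes* a value if it moves to the right over that value and no other.

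The means we need are listed below, in units of $100^k$ and rounded to two decimals.

| Cluster | $k$ even | $k$ odd |
|---|---|---|
| $\{A_k\}$ | 2.00 | 1.00 |
| $\{A_k,B_k\}$ | 3.00 | 1.53 |
| $\{A_k,B_k,A_{k+1}\}$ | 4.03 | 2.11 |
| $\{B_k,A_{k+1}\}$ | 4.03 | 7.21 |
| $\{B_k,A_{k+1},B_{k+1},A_{k+2}\}$ | 5.69 | not used |

Consider a cut just before $A_k$ or just before $B_k$. Unless its left cluster is $\{A_k\}$, the left mean lies in $(0,0.11)$ in the same units. Indeed, that mean is at most the mean of the block formed by $A_k$ and its predecessor. The latter is $11/105$ for $k=0$, and is less than $0.08$ for $k>0$.

In these units the pair $(A_k,B_k)$ is $(2,3)$ for even $k$ and $(1,4)$ for odd $k$. The preceding value is at most $0.04$, and the following value is at least $100$. Taking midpoints gives two rules.

(a) A cut just before $A_k$ stays if its right cluster is $\{A_k\}$ or $\{A_k,B_k\}$. It passes $A_k$ if its right cluster is $\{A_k,B_k,A_{k+1}\}$.

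(b) Let a cut just before $B_k$ have right cluster $\{B_k,A_{k+1}\}$, or $\{B_k,A_{k+1},B_{k+1},A_{k+2}\}$ with $k$ even. It passes $B_k$ if its left cluster is $\{A_k\}$, and otherwise it stays.

For a cut just before $S_i$, where $i\leqslant r$, the left mean lies in $(0,S_i/100]$. The mean of $S_i$ and its successor exceeds $10S_i$. This gives a third rule.

(c) A cut just before $S_i$ stays if its right cluster is $\{S_i\}$. It passes $S_i$ if its right cluster consists of $S_i$ and its successor.

Measure the size of a cluster by its number of distinct values, and write $a^{[t]}$ for $t$ consecutive clusters of size $a$. Say that the partition is at *stage* $i$, where $0\leqslant i\leqslant r$, if both of the following hold.

- The values $S_{r+1},\dots,S_1$ form $r+1-i$ clusters, and all but the leftmost have size at most 2.
- The clusters from $A_0$ onward have sizes $1,\,2^{[2i]},\,4^{[r-i]}$.

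Stage 0 has $c$ clusters, and we take their means as the initial centers. We claim that for $i<r$, stage $i$ leads to stage $i+1$ in $4i+4$ iterations.

By (a) and (b), the sizes from $A_0$ onward change as follows:

$$\begin{aligned}
1,\,2^{[2i]},\,4^{[r-i]}\ &\longrightarrow\ 2^{[2i]},\,1,\,4^{[r-i]} &&\text{in }2i\text{ iterations,}\\
&\longrightarrow\ 2^{[2i+1]},\,3,\,4^{[r-i-1]} &&\text{in one iteration,}\\
&\longrightarrow\ 3,\,2^{[2i+1]},\,4^{[r-i-1]} &&\text{in }2i+1\text{ iterations.}
\end{aligned}$$

In the first two lines, the only cut in this part of the data that moves is the one to the right of the singleton, by (b). In the third line it is the one to the left of the cluster of size 3, by (a). The cut before $A_0$ stays throughout.

Meanwhile there are at least two clusters of $S$-values. By (c), all but the leftmost continue to have size at most 2, and the rightmost is $\{S_1\}$ from the first iteration on.

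In the next iteration the cut before $A_0$ passes $A_0$, by (a), and forms the cluster $\{S_1,A_0\}$. In one more iteration the cut before $S_1$ passes $S_1$, by (c), while all cuts to the right of $A_0$ stay, by (b). Rule (c) again preserves the size condition on the $S$-clusters. The partition is now at stage $i+1$, which proves the claim.

In each of these iterations some cut moves to the right and none moves to the left, so some center moves. The number of iterations is therefore at least

$$\sum_{i=0}^{r-1}(4i+4)=2r(r+1)=\frac{c(c-2)}{2}.$$

Stage $r$ is not followed by a further trip. The singleton travels to the right end, and (a) and (c) then leave all cuts in place. So the whole run has no ties or empty clusters. It involves finitely many comparisons, all of them strict. A sufficiently small perturbation makes the observations distinct without changing any assignment. ∎

## 4. Closing remarks

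Theorem 3.4 and the planar example of Vattani (2011) together show that, under the conventions of Section 2, the worst-case number of iterations of Hard c-Means is polynomial in $n$ and $c$ in dimension one and in no higher dimension. On the line, the worst case over all $c\leqslant n$ lies between constant multiples of $n^2$ and $n^3$. We have not determined the exponent. The bound for a single block has the right order, since in the proof of Theorem 3.6 the block $\{A_0\}$ is the cluster of a moving center $(c-2)/2$ times.

The argument requires each update to depend monotonically on two neighbors. It does not cover normal components with separately estimated variances, whose clusters need not be blocks. Nor does it cover estimated mixing proportions or the re-seeding of empty clusters. Finally, the bounds concern the time needed to reach a point that is optimal in each group of variables separately. As with GCD in general, that point need not be a global minimizer.

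## References

[1] Arthur D., Manthey B., Röglin H. Smoothed analysis of the k-means method. *Journal of the ACM*, **58** (2011) 5, article 19.

[2] Arthur D., Vassilvitskii S. How slow is the k-means method? *Proceedings of the 22nd Symposium on Computational Geometry*, 2006, 144–153.

[3] Bezdek J. C., Hathaway R. J., Howard R. E., Wilson C. A. Coordinate descent and clustering. *Control and Cybernetics*, **15** (1986) 2.

[4] Dasgupta S. How fast is k-means? *Learning Theory and Kernel Machines (COLT 2003)*, Lecture Notes in Computer Science 2777, 2003, 735.

[5] Har-Peled S., Sadri B. How fast is the k-means method? *Algorithmica*, **41** (2005) 3, 185–202.

[6] Inaba M., Katoh N., Imai H. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. *Proceedings of the 10th Symposium on Computational Geometry*, 1994, 332–339.

[7] Lloyd S. P. Least squares quantization in PCM. *IEEE Transactions on Information Theory*, **28** (1982) 2, 129–137.

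[8] Manthey B., van Rhijn J. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. *Proceedings of the 41st Symposium on Theoretical Aspects of Computer Science*, 2024.

[9] Matano H. Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation. *Journal of the Faculty of Science, University of Tokyo, Section IA*, **29** (1982), 401–441.

[10] Max J. Quantizing for minimum distortion. *IRE Transactions on Information Theory*, **6** (1960) 1, 7–12.

[11] Sclove S. L. Application of the conditional population mixture model to image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **PAMI-5** (1983), 428–433.

[12] Smillie J. Competitive and cooperative tridiagonal systems of differential equations. *SIAM Journal on Mathematical Analysis*, **15** (1984) 3, 530–534.

[13] Topkis D. M. Minimizing a submodular function on a lattice. *Operations Research*, **26** (1978) 2, 305–321.

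[14] Vattani A. k-means requires exponentially many iterations even in the plane. *Discrete and Computational Geometry*, **45** (2011) 4, 596–616.

[15] Wu X. On convergence of Lloyd's method I. *IEEE Transactions on Information Theory*, **38** (1992) 1, 171–174.

[16] Zelenyak T. I. Stabilization of solutions of boundary value problems for a second order parabolic equation with one space variable. *Differential Equations*, **4** (1968), 17–22.
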